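# Rigid Atoms: an Exact Completeness Theorem for Twin-Free Answers Computed at Infinity in Horn Clause Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

An atom that fair SLD-resolution computes at infinity belongs to the greatest complete Herbrand model of the program. The converse has been known to fail since the 1980s. We determine exactly how it can fail, for a fixed query over any finite signature with a constant and a non-constant symbol. The characterisation covers all *twin-free* atoms, those in which no constant-free subterm occurs at two disjoint positions. Streams of finite data are twin-free.

Call an atom of a model *rigid* if no set of occurrences of a subterm can be varied freely without leaving the model. When the occurs check plays no role, three laws hold. Every infinite rigid atom is computed. Among the infinite atoms that are rigid from a given depth on, the computed ones form a relatively $\Sigma^0_2$ set, uniformly in the depth. The whole computed set is $\Sigma^1_1$. Our main theorem is that on twin-free atoms there are no other laws: every behaviour they permit, over every effectively closed model, is realised by an observationally productive program. For arbitrary programs the same holds with the greatest model replaced by a limit model.

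For unary predicates on words, the computed set can thus be any $\Sigma^1_1$ set of infinite atoms between the model and its boundary, and completeness at infinity is $\Pi^1_2$-complete. An example shows that twin-freeness cannot be dropped.

## 1. Introduction

### 1.1 Models and Computations at Infinity

The least Herbrand model of a logic program tells us exactly which ground queries succeed. The greatest complete Herbrand model is meant to do a similar job for programs that run forever. Its operational counterpart is the notion of *computation at infinity*: an infinite ground atom is computed if the partial answers of a fair SLD-derivation converge to it. Such computations are sound for the greatest model, but they are not complete [vEN85, Llo87].

**Example 1.1.** Take a constant $\mathtt 0$ and unary symbols $\mathtt a,\mathtt b$, so that ground terms are finite or infinite words. Consider the clauses

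0. $\mathtt{p(X)\gets p(X)}$
1. $\mathtt{p(a(X))\gets p(X)}$
2. $\mathtt{p(b(X))\gets p(X)}$

Let $P_1$ consist of clause 0, and let $P_2$ consist of all three. Both least models are empty, and both greatest models contain every ground atom. Yet $P_1$ computes nothing at infinity, while $P_2$ computes every infinite atom.

**Example 1.2.** The program $P_3$ is

0. $\mathtt{p(a(X))\gets p(X)}$
1. $\mathtt{p(b(X))\gets}$

Its greatest model consists of $\mathtt{p(a^\omega)}$ and all atoms containing $\mathtt b$. Only $\mathtt{p(a^\omega)}$ is computed at infinity. We will see that, occurs check aside, *every* program with this model computes that atom.

### 1.2 What Do the Models Determine?

Komendantskaya, Johann and Schmidt [KJS15] describe this mismatch as a broken symmetry between induction and coinduction. They look for a precondition that does for infinite derivations what termination does for finite ones. Their candidate is productivity, in a global form (infinite derivations produce infinite terms) and an observational form (resolution by matching terminates). They also exhibit three sources of incompleteness: idle loops, unconstrained variables, and the occurs check.

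Such examples show that the model does not settle everything. Example 1.2 shows that it settles something. We therefore ask:

*Question: Given the Herbrand models of a program, exactly which sets of atoms can it compute at infinity?*

An answer needs both a completeness theorem and a proof that it cannot be improved.

### 1.3 Rigidity

A derivation that fails to converge leaves some variable unbound forever. It then establishes a whole family of atoms, one for each value of the variable. An atom of the model that lies in no such family is *rigid*, and can only be reached by a convergent derivation. This is the easy half of the answer.

The harder half is to build a program that has a prescribed model and avoids computing prescribed non-rigid atoms. The program cannot decide which variables are safe to leave unbound. It finds out about wrong guesses arbitrarily late, and keeping one variable unbound may force it to bind all the others. Moreover, a limit of its derivations is again a derivation, and may converge to an atom that was to be avoided. We handle this by rationing how often a derivation may give up an unbound variable.

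The results below concern a fixed query. They refer to the *limit model*, which equals the greatest complete Herbrand model when the occurs check plays no role.

- We characterise all possible combinations of least model, limit model, greatest model, and set of twin-free atoms computed at infinity (Theorem 5.1). Requiring observational productivity excludes none of them.
- For unary predicates on words, the possible computed sets are the $\Sigma^1_1$ sets of infinite atoms between the limit model and its boundary (Corollary 5.3).
- Over a signature with a spare constant, the limit model determines whether every fair non-failing derivation has a ground limit (Theorem 3.6).
- If the predicate is unary or some function symbol has arity at least two, rigidity of the whole limit model is the weakest condition on the models that guarantees completeness (Corollary 5.4).
- Completeness at infinity of a given program is $\Pi^1_2$-complete (Corollary 5.5).

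### 1.4 Paper Overview

Section 2 fixes the semantics. Section 3 proves the laws that all programs obey. Section 4 constructs programs with prescribed behaviour. Section 5 combines the two, and Section 6 discusses related work.

## 2. Preliminaries

### 2.1 Terms, Atoms, Effective Sets

Fix a finite signature $\Sigma$ of function symbols containing a constant $c$ and a symbol $g$ of positive arity. A program is a finite set of Horn clauses with finite terms over $\Sigma$. It may use any auxiliary predicates. *Ground terms* may be finite or infinite.

Fix a query $q=p(X_1,\dots,X_r)$ with $r\ge1$. Any other query with variables takes this form after adding a clause $p(X_1,\dots,X_r)\gets\mathit{query}$. Let $B$ be the set of ground instances of $q$. For a finite instance $a$ of $q$, let $[a]\subseteq B$ be its set of ground instances.

The *positions* of an atom are the nodes of its arguments, and the root of each argument has depth $0$. Two positions are *disjoint* if neither is a prefix of the other. We write $v(a)$ for the least depth of a variable in $a$, with $v(a)=\infty$ if there is none. The truncation $t{\restriction}n$ replaces the subterms of $t$ at depth $n$ by distinct variables, so $t{\restriction}0=q$. If $U$ is a set of pairwise disjoint positions, $t[U\gets x]$ is the result of putting $x$ at all of them.

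The sets $[t{\restriction}n]$ form a clopen base for the usual ultrametric topology on $B$, which is compact. Each $[a]$ is closed, and its finite atoms are dense in it.

We use the standard effective classes [Rog67].

- A set $K\subseteq B$ is $\Pi^0_1$, or *effectively closed*, if $K=\bigcap_nK_n$, where $B=K_0\supseteq K_1\supseteq\cdots$ and membership of $t$ in $K_n$ is decidable from $n$ and $t{\restriction}n$. We call the $K_n$ *approximations* of $K$.
- A $\Sigma^0_2$ set is the union of a uniformly $\Pi^0_1$ sequence.
- A set $A$ is $\Sigma^1_1$ if there is a decidable relation $\Phi$ such that $t\in A$ iff some $h:\mathbb N\to\mathbb N$ satisfies $\Phi(t{\restriction}m,h{\restriction}m)$ for all $m\ge1$.

### 2.2 Computations and Their Limits

A *computation* of $P$ is a fair SLD-derivation from $q$ that is either a refutation or infinite. Its partial answers $a_0=q,a_1,\dots$ form a chain of instances. For a refutation we repeat the last one forever. The *outcome* of the computation is $\bigcap_n[a_n]$. The computation *converges to* $t\in B$ if $a_n\to t$.

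We write $C^q_P$ for the set of infinite atoms to which some computation converges. These are the atoms SLD-computable at infinity by $q$, in the terminology of [KJS15]. Lloyd's set $C_P$ collects such atoms over all queries.

A *round* resolves once each atom present in the goal at its start. Let $\mathcal T_P$ be the tree whose nodes $\nu$ at level $n$ are the derivations from $q$ consisting of $n$ rounds, with refutations continued by empty rounds. Label $\nu$ by its partial answer $a_\nu$. This tree is computable and finitely branching.

A partial answer is given by the most general unifier of the equations between resolved atoms and clause heads, whatever the order of resolution. By fairness, each computation can therefore be reordered into an infinite branch of $\mathcal T_P$, with every partial answer of either having an instance among those of the other. Outcomes and limits are unchanged, so we identify computations with infinite branches.

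We call $P$ *occurs-check free* if, in derivations from $q$, a selected atom and a clause head that unify over infinite terms always unify over finite terms. Following [KJS15], $P$ is *observationally productive* if resolution by matching clause heads against atoms terminates on all finite goals.

### 2.3 Three Models

We write $M_P$ and $M^\omega_P$ for the parts in $B$ of the least Herbrand model and the greatest complete Herbrand model. Let $T_P{\downarrow}n$ be the $n$th downward iterate of the immediate consequence operator on *finite* ground atoms. The *limit model* is
$$L_P=\bigcap_n\overline{(T_P{\downarrow}n)\cap B}.$$

The next lemma collects essentially classical facts [vEN85, JS86, Llo87].

**Lemma 2.1.** *For every program $P$:*

1. *$L_P$ is the union of the outcomes of the computations of $P$.*
2. *$M_P\cup C^q_P\subseteq L_P\subseteq M^\omega_P$, and $L_P=M^\omega_P$ if $P$ is occurs-check free.*
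3. *$M_P$ is recursively enumerable, and $L_P$ and $M^\omega_P$ are $\Pi^0_1$.*

*Proof.* A finite atom $t\in B$ lies in $T_P{\downarrow}n$ iff clauses can be chosen for $n$ rounds so that their equations, together with $q=t$, have a finite ground solution. This says that $t\in[a_\nu]$ for some $\nu$ at level $n$. Taking closures gives
$$L_P=\bigcap_n\bigcup_{|\nu|=n}[a_\nu].$$
So $L_P$ is $\Pi^0_1$. König's lemma, applied to the subtree of nodes with $t\in[a_\nu]$, gives (1). The first inclusion in (2) follows.

Let $T'_P$ be the consequence operator on finite and infinite atoms. Its greatest fixed point is $\bigcap_nT'_P{\downarrow}n$ [Llo87, Chapter 6]. The set $(T'_P{\downarrow}n)\cap B$ is described by the same finite systems of equations, now solved over possibly infinite terms. It is closed, and unification without the occurs check decides whether it meets a given basic open set. Hence $M^\omega_P$ is $\Pi^0_1$.

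This set also contains $\bigcup_{|\nu|=n}[a_\nu]$, with equality if $P$ is occurs-check free. That proves the rest of (2). Finally, $M_P$ is enumerated by enumerating refutations. ∎

The two upper models can differ. For the clause $\mathtt{p(X,f(X))\gets p(X,X)}$, discussed in [KJS15], the limit model is empty and the greatest model is not.

## 3. Completeness for Rigid Atoms

### 3.1 Openings

**Definition 3.1.** Let $t\in K\subseteq B$. An *opening* of $t$ in $K$ is a non-empty set $U$ of pairwise disjoint positions of $t$, all carrying the same subterm, such that $t[U\gets x]\in K$ for every ground term $x$. Its *depth* is the least depth of its members.

Let $R_k(K)$ be the set of atoms of $K$ with no opening of depth at least $k$. Thus $R_0(K)\subseteq R_1(K)\subseteq\cdots$. Atoms in $R_0(K)$ are *rigid*. Atoms of $K$ that lie in no $R_k(K)$ are *flexible*.

These notions depend only on the set $K$.

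**Example 3.2.** In the greatest model of $P_3$, the atom $\mathtt{p(a^\omega)}$ is rigid, since replacing any suffix by $\mathtt 0$ leaves the model. The other infinite atoms are flexible.

Over the same signature, let $K=\{p(x,y)\mid y\text{ is infinite}\}$. The openings of $p(x,y)$ are the single positions in $x$. So $p(\mathtt 0,y)\in R_1(K)\setminus R_0(K)$, while $p(x,y)$ is flexible for infinite $x$.

**Lemma 3.3.** *Let $a_0,a_1,\dots$ be finite instances of $q$, each an instance of its predecessor, and let $O=\bigcap_n[a_n]$. Exactly one of the following holds.*

1. *$v(a_n)\to\infty$, $O$ is a singleton $\{t\}$, and $a_n\to t$.*
2. *$v(a_n)$ is eventually equal to some $d<\infty$, the sequence has no ground limit, and every $t\in O$ has an opening in $O$ of depth $d$.*

*Proof.* The sequence $v(a_n)$ is non-decreasing. If it tends to infinity, the symbols up to any given depth are eventually fixed, which gives (1).

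Otherwise it is eventually some $d$, and there is no ground limit. From then on, the variable positions of depth $d$ form a decreasing sequence of non-empty finite sets. So some position $u$ of depth $d$ holds a variable in $a_n$ for all large $n$. Let $U_n$ be the set of all occurrences in $a_n$ of the variable at $u$. Then $U_n\subseteq U_{n+1}$. The union $U$ of these sets has depth $d$ and consists of pairwise disjoint positions.

Let $t\in O$. All positions in $U$ carry the same subterm of $t$. For any ground $x$ we have $t[U_n\gets x]\in[a_n]$, and these atoms converge to $t[U\gets x]$. The sets $[a_n]$ are closed and decreasing, so $t[U\gets x]\in O$. ∎

### 3.2 Three Laws

**Theorem 3.4.** *Let $P$ be any program.*

1. *Every infinite rigid atom of $L_P$ is in $C^q_P$.*
2. *There are uniformly $\Sigma^0_2$ sets $F_k$ such that an infinite atom of $R_k(L_P)$ is in $C^q_P$ iff it is in $F_k$.*
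3. *$C^q_P$ is $\Sigma^1_1$, uniformly in $P$.*

*Proof.* For a node $\nu$ of $\mathcal T_P$, let $L_\nu$ be the union of the outcomes of the computations through $\nu$. By König's lemma,
$$L_\nu=\bigcap_{n\ge|\nu|}\ \bigcup\{[a_\mu]\mid \mu\text{ extends }\nu,\ |\mu|=n\}.$$
So these sets are uniformly $\Pi^0_1$. Put $F_k=\bigcup\{L_\nu\mid v(a_\nu)\ge k\}$.

A convergent computation passes through a node with $v(a_\nu)\ge k$, so $C^q_P\subseteq F_k$. Conversely, let $t\in F_k\cap R_k(L_P)$. Then $t$ lies in the outcome of a computation along which $v$ reaches at least $k$. That outcome is contained in $L_P$, so case (2) of Lemma 3.3 would give $t$ an opening in $L_P$ of depth at least $k$. Hence the computation converges to $t$. This proves (2). Since $F_0=L_P$, it also proves (1).

For (3), $t\in C^q_P$ iff $t$ is infinite and there is an infinite branch along which $t$ is an instance of every label and $v$ tends to infinity. This is an arithmetical condition preceded by one existential function quantifier. ∎

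### 3.3 Reading Productivity from the Model

**Definition 3.5.** A program is *ground-productive* if each of its computations converges to a ground atom.

If $L_P$ has no finite atoms, as for the usual stream queries, this is the global productivity of [KJS15] for the query $q$. By Lemma 2.1, a ground-productive program computes every infinite atom of $L_P$.

**Theorem 3.6.** *If every atom of $L_P$ is rigid, then $P$ is ground-productive. If $\Sigma$ has a constant $\bot$ not occurring in $P$, then the following are equivalent:*

1. *$P$ is ground-productive;*
2. *no atom of $L_P$ contains $\bot$;*
3. *every atom of $L_P$ is rigid.*

*Proof.* Outcomes are non-empty by compactness. So Lemmas 2.1 and 3.3 give the first claim, and with it (3)⇒(1). Under (1), every atom of $L_P$ is a limit of partial answers, and these do not contain $\bot$. This gives (2). An opening could be filled with $\bot$, so (2) implies (3). ∎

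**Example 3.7.** All atoms of a finite set are rigid. So a query with a unique answer in the greatest model is ground-productive. This applies to the program

0. $\mathtt{p(X)\gets zero(X,X)}$
1. $\mathtt{zero(scons(A,Y),scons(0,Z))\gets zero(Y,Z)}$

whose only answer is the stream of zeros. Term rewriting behaves differently. The equations $Z=\mathit{zero}(Z)$ and $\mathit{zero}(x:\mathit{xs})=0:\mathit{zero}(\mathit{xs})$ have a unique solution in streams, but rewriting $Z$ never produces an element.

## 4. Programs with Prescribed Behaviour at Infinity

We now prepare the converse of Theorem 3.4. We first reduce the task to designing a tree of partial answers.

### 4.1 From Answer Trees to Programs

An *answer tree* is a finitely branching tree labelled by finite atoms. The root is labelled $q$, and every other label is an instance of its parent's. Some leaves are *marked*. The label, the marking and the list of children must be computable from a node. A *path* is a branch that is infinite or ends in a marked leaf. Its outcome is the intersection of the sets $[a]$ over its labels $a$.

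**Lemma 4.1.** *From an answer tree one can compute an observationally productive, occurs-check free program $P$, with at most one body atom per clause, such that:*

1. *$M_P$ consists of the finite ground instances of the labels of marked leaves;*
2. *$C^q_P$ consists of the infinite ground limits of the labels along infinite branches;*
3. *$L_P$ and $M^\omega_P$ both equal the union of the outcomes of all paths.*

*Proof.* We use a nondeterministic counter machine [Min67] equipped with a cursor $Y$ into the query and a saved cursor $Z$. Write $\sigma(V)$ for $g(V,c,\dots,c)$, and represent the number $n$ by $\sigma^n(c)$. Each control state $\ell$ becomes a predicate $\ell(\bar X,Y,Z,\bar N,W)$, where $\bar N$ holds the counters. The initial clause is
$$p(\bar X)\gets\ell_0(\bar X,X_1,X_1,c,\dots,c,W).$$

A transition from $\ell$ to $\ell'$ becomes a clause $\ell(\dots,\sigma(W))\gets\ell'(\dots,W)$. Unaffected arguments are the same variable on both sides. The affected arguments are as follows.

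| Instruction | In the head | In the body |
|---|---|---|
| increment a counter | $N$ | $\sigma(N)$ |
| test that a counter is zero | $c$ | $c$ |
| decrement a positive counter | $\sigma(N)$ | $N$ |
| move the cursor to argument $i$ | $Y$ | $X_i$ |
| assert $f$ at the cursor | $f(\bar V)$ | $f(\bar V)$ |
| assert $f$ and move to child $j$ | $f(\bar V)$ | $V_j$ |
| save the cursor | $Y,Z$ | $Y,Y$ |
| assert equality with the saved cursor | $Y,Y$ | $Y,Y$ |

A binary choice becomes two clauses. The accepting state has a fact whose arguments are distinct variables, and the rejecting state has no clause.

The machine stores the current node of the tree. At a leaf it accepts or rejects according to the marking. Otherwise it computes the list of children, chooses one, and *imposes* its label $a$. To do so it asserts each function symbol of $a$ at its position, and asserts equality for each pair of positions holding the same variable. Each such phase takes finitely many steps. So the runs that accept or continue forever follow exactly the paths of the tree.

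The most general atom satisfying the assertions of a phase is $a$, which is an instance of the previous label. Hence the assertions succeed with finite unifiers, and the partial answer after the phase is a variant of $a$. The only unifications that fail are clashes in counter tests. So $P$ is occurs-check free. Goals have at most one atom, so all derivations are fair. This gives (1) and (2), and (3) follows from Lemma 2.1.

Finally, $p$ occurs in no body, and every matching step between state predicates shortens the last argument. So $P$ is observationally productive. ∎

### 4.2 Holding a Variable Open

For the rest of this section, fix a $\Pi^0_1$ set $L$ with approximations $K_n$.

Call a non-empty set of positions of $t$ *simple* if it is a singleton or consists of leaves carrying the same constant. Let $S_k$ be the set of atoms of $L$ with no simple opening in $L$ of depth at least $k$. The advantage of a simple set is that a variable placed there can later be filled in correctly by inspecting a finite part of $t$.

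**Definition 4.2.** An *$n$-opening* of $t\in K_n$ is an empty or simple set $U$ of positions of depth less than $n$ such that $t[U\gets x]\in K_n$ for all ground $x$. The empty $n$-opening is assigned depth $n$. We let $\delta_k(t,n)$ be the least $d\ge\min(k,n)$ such that $t$ has an $n$-opening of depth $d$.

Only $t{\restriction}n$ and $x{\restriction}n$ matter here. So the $n$-openings and $\delta_k(t,n)$ are computable from $k$, $n$ and $t{\restriction}n$.

Write $U^{<m}$ for the members of $U$ of depth less than $m$. The atoms $t[U\gets x]$ and $t[U^{<m}\gets x]$ have the same truncation at $m$. Hence $U^{<m}$ is an $m$-opening whenever $U$ is an $n$-opening with $n\ge m$, or a simple opening in $L$.

**Lemma 4.3.** *For $t\in L$, the sequence $\delta_k(t,n)$ is non-decreasing in $n$. It is unbounded iff $t\in S_k$.*

*Proof.* For $n\le k$ its value is $n$. For $n\ge k$, an $(n+1)$-opening of depth $d\ge k$ restricts to an $n$-opening of depth $\min(d,n)\ge k$. This gives monotonicity.

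A simple opening of depth $d\ge k$ bounds the sequence by $d$. Conversely, suppose the sequence is eventually $d$, so that $d\ge k$. The $n$-openings of depth $d$, for $n>d$, form finitely many finitely branching trees under restriction, with nodes at every level. Take an infinite branch, and let $U$ be its union. Then $U$ is simple and has depth $d$, and $t[U\gets x]\in K_n$ for all $n$ and $x$. So $t\notin S_k$. ∎

**Definition 4.4.** A *plan* for $t$ is a finite or infinite sequence $U_0,U_1,\dots$ in which $U_n$ is an $n$-opening of $t$ and
$$U_{n+1}=\emptyset\quad\text{or}\quad U_{n+1}^{<n}=U_n.$$
A stage $n\ge1$ with $U_n=\emptyset$ is a *release*. We write $\rho(n)$ for the number of releases up to and including stage $n$. The *output* at stage $n$ is $o_n=(t{\restriction}n)[U_n\gets X]$, where $X$ is a new variable.

**Lemma 4.5.** *In any plan, $t\in[o_n]\subseteq K_n$, and $o_{n+1}$ is an instance of $o_n$. The outputs of an infinite plan converge to $t$ if there are infinitely many releases. Otherwise they have no ground limit.*

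*Proof.* The positions in $U_n$ carry the same subterm, so $t\in[o_n]$. A ground instance of $o_n$ with $X\mapsto x$ has the same truncation at $n$ as $t[U_n\gets x]$, and so lies in $K_n$.

Every variable of $o_n$ other than $X$ occurs once, and can be mapped to the subterm of $o_{n+1}$ at its position. If $U_{n+1}^{<n}=U_n$, map $X$ to itself. Otherwise $o_{n+1}=t{\restriction}(n+1)$. Since $U_n$ is simple, this atom has the same subterm at all positions of $U_n$, and we map $X$ to that subterm.

At a release, $o_n=t{\restriction}n$, so infinitely many releases give convergence to $t$. If instead $e$ is the last stage with $U_e=\emptyset$, then every later $U_n$ has depth $e$, and $v(o_n)$ is bounded. ∎

To prevent convergence we will forbid plans that release too often. The danger is that some atom of $L$ is then left without a plan and drops out of the model. The next lemma gives an allowance that is always sufficient.

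**Lemma 4.6 (Economical plans).** *For every $t\in L$ and $k\ge0$ there is an infinite plan with $U_k=\emptyset$ and*
$$\rho(n)\le\delta_k(t,n)+1\quad\text{for all }n.$$
*Such a plan has infinitely many releases iff $t\in S_k$.*

*Proof.* Fix $N\ge k$. Among the plans $U_0,\dots,U_N$ with $U_k=\emptyset$, choose one with the fewest releases. There is at least one such plan, since all $U_n$ may be empty. We show that the chosen plan satisfies the bound at every $n\le N$.

Let $d=\delta_k(t,n)$, and let $e\le n$ be the last stage with $U_e=\emptyset$. If $e\le d$, then $\rho(n)\le e\le d$.

Suppose $d<e$. Then $d<n$, which forces $k\le d$. Take an $n$-opening $V$ of depth $d$, and replace $U_m$ by $V^{<m}$ for all $m<e$. Since $U_e=\emptyset$, the result is again a plan. It is empty at stage $k$ because $k\le d$. Its releases up to $e$ are exactly $1,\dots,d$ and $e$, and its later releases are unchanged. By minimality, $\rho(n)=\rho(e)\le d+1$.

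So there are arbitrarily long finite plans with the required properties, and König's lemma gives an infinite one.

If $t\notin S_k$, the bound and Lemma 4.3 allow only finitely many releases. Conversely, suppose there are finitely many, and let $e\ge k$ be the last empty stage. All later $U_n$ have depth $e$. So $\delta_k(t,n)\le e$ for all $n$, and $t\notin S_k$. ∎

### 4.3 Rationing Releases

**Proposition 4.7.** *Let $I\subseteq L\subseteq M$, where $I$ is a recursively enumerable set of finite atoms and $L,M$ are $\Pi^0_1$. Let $A\subseteq L$ be $\Sigma^1_1$, and let $F_1,F_2,\dots$ be uniformly $\Sigma^0_2$. Put*
$$E=S_0\cup\bigcup_{k\ge1}(F_k\cap S_k).$$
*From indices for these data one can compute an observationally productive program $P$, with at most one body atom per clause, such that:*

1. *$M_P=I$, $L_P=L$ and $M^\omega_P=M$;*
2. *$C^q_P\subseteq E\cup A$;*
3. *$C^q_P$ contains every infinite atom of $E$ and of $A\setminus\bigcup_kS_k$.*

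*For $L=M$ there is also an effective construction in which $P$ is occurs-check free.*

*Proof.* We build an answer tree whose branches guess an atom $t$, a sequence $w\in\{0,1\}^\omega$, and a plan for $t$. The role of $w$ is to earn extra releases, through two functions $\alpha$ and $\beta$.

*Extra releases.* Let $\Phi$ define $A$ as in Section 2.1. Let $\alpha(t,w,n)$ be the greatest $m$ such that $w{\restriction}n$ has a prefix
$$0^{h(0)}1\cdots0^{h(m-1)}1$$
with $\Phi(t{\restriction}j,h{\restriction}j)$ for all $1\le j\le m$. This is non-decreasing in $n$. It is unbounded for some $w$ iff $t\in A$.

Next, choose uniformly $\Pi^0_1$ sets $D_j$, with approximations $D_{j,m}$, and a computable sequence $k_j\ge1$, such that $F_k=\bigcup\{D_j\mid k_j=k\}$. For $t\in K_n$, put $\beta(t,w,n)=0$ if $w{\restriction}n$ contains no $1$. If $w{\restriction}n$ begins with $0^j1$, put
$$\beta(t,w,n)=1+\delta_{k_j}(t,m),$$
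where $m\le n$ is greatest with $t\in D_{j,m}$. For $t\in L$, Lemma 4.3 shows that $\beta$ is unbounded iff $w$ begins with some $0^j1$ and $t\in D_j\cap S_{k_j}$.

*The tree.* A node at level $n$ consists of $t{\restriction}n$ for some $t\in K_n$, a word $w{\restriction}n$, and a plan $U_0,\dots,U_n$ such that, for all $m\le n$,
$$\rho(m)\le\delta_0(t,m)+1+\alpha(t,w,m)+\beta(t,w,m).\tag{$*$}$$
Nodes are ordered by extension, and the label is $o_n$. If $t{\restriction}n$ is ground and is enumerated into $I$ within $n$ steps, the node has one additional child, a marked leaf labelled $t$.

All these conditions are decidable from the finite data in the node. By Lemma 4.5 we have an answer tree. Let $P_0$ be the program that Lemma 4.1 produces from it.

*The models of $P_0$.* Every path has its outcome inside $L$, because $[o_n]\subseteq K_n$ and $I\subseteq L$. Conversely, for $t\in L$ let $\pi_t$ be an economical plan for $k=0$. It satisfies $(*)$ for every $w$, so $t$ lies in the outcome of a branch. Hence $L_{P_0}=M^\omega_{P_0}=L$. If $t\in I$, that branch eventually has marked leaves labelled $t$ attached to it. So $M_{P_0}=I$.

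*Proof of (2).* Suppose the labels of an infinite branch have a ground limit. By Lemma 4.5 the limit is the guessed atom $t$, and $\rho$ is unbounded. By $(*)$, one of $\delta_0,\alpha,\beta$ is unbounded. Accordingly $t\in S_0$, or $t\in A$, or $t\in F_k\cap S_k$ for some $k\ge1$.

*Proof of (3).* In each of three cases we find $w$ and a plan that satisfies $(*)$ and has infinitely many releases.

If $t\in S_0$, the plan $\pi_t$ works, by Lemma 4.6.

If $t\in D_j\cap S_{k_j}$, take $w=0^j1^\omega$, and let $\pi'$ be an economical plan for $k_j$. It has infinitely many releases, so we may pick a release $e>j$. Follow $\pi_t$ before stage $e$, and $\pi'$ from stage $e$ on. This is a plan, since it is empty at $e$. It satisfies $(*)$ before $e$. For $n\ge e$,
$$\rho(n)\le(\delta_0(t,n)+1)+(\delta_{k_j}(t,n)+1)=\delta_0(t,n)+1+\beta(t,w,n).$$

If $t\in A\setminus\bigcup_kS_k$, choose $w$ for which $\alpha$ is unbounded. The atom $t$ has simple openings of arbitrarily large depth. Choose such openings $V_1,V_2,\dots$, of depths $0<d_1<d_2<\cdots$, with $\alpha(t,w,d_i)\ge i$. Follow $\pi_t$ before stage $d_1$, and put $U_n=V_i^{<n}$ for $d_i\le n<d_{i+1}$. This is a plan whose releases from $d_1$ on are exactly the $d_i$. It satisfies $(*)$ before $d_1$. For $d_i\le n<d_{i+1}$,
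$$\rho(n)\le\delta_0(t,n)+1+i\le\delta_0(t,n)+1+\alpha(t,w,n).$$

So $P_0$ has all the required properties when $L=M$.

*Enlarging the greatest model.* Let $M_n$ be approximations of $M$. Consider the answer tree whose nodes at level $n$ are the truncations $t{\restriction}n$ with $t\in M_n$, with no marked leaves. Apply Lemma 4.1 to it, using new predicates and $p'$ in place of $p$. The greatest model of $p'$ is then a copy of $M$. Let $P$ consist of this program, $P_0$, and the clauses
$$p(\bar X)\gets\mathit{gate}(\bar X,V,V),\qquad \mathit{gate}(\bar X,V,\sigma(V))\gets p'(\bar X).$$

Every derivation from $q$ that enters the gate fails the occurs check. So $P$ has the same computations as $P_0$, and hence the same least model, limit model and computed set. Over infinite terms, $V=\sigma(V)$ is solvable, so $M^\omega_P=L\cup M=M$. The two new clauses are not recursive, so $P$ is still observationally productive. ∎

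## 5. The Exact Relation between Models and Computations at Infinity

### 5.1 The Main Theorem

A ground atom has *twins* if two disjoint positions carry the same subterm and that subterm contains no constant. Otherwise it is *twin-free*. Let $G$ be the set of infinite twin-free atoms in $B$. This set is arithmetical.

An atom is twin-free if each of its subterms contains a constant. This covers all atoms whose arguments are finite terms or streams of finite terms, including the intended answers for $\mathtt{nats}$, $\mathtt{from}$ and $\mathtt{fibs}$ in [KJS15]. Every atom of a unary predicate on words is also twin-free.

**Theorem 5.1 (Exact completeness).** *Let $I,L,M\subseteq B$ and $C\subseteq G$. There is a program $P$ with*
$$M_P=I,\qquad L_P=L,\qquad M^\omega_P=M,\qquad C^q_P\cap G=C$$
*if and only if the following hold:*

- *(a) $I$ is a recursively enumerable set of finite atoms, $L$ and $M$ are $\Pi^0_1$, and $C$ is $\Sigma^1_1$;*
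- *(b) $I\cup C\subseteq L\subseteq M$;*
- *(c) $R_0(L)\cap G\subseteq C$;*
- *(d) there are uniformly $\Sigma^0_2$ sets $F_k$ with $C\cap R_k(L)=F_k\cap R_k(L)\cap G$ for all $k\ge1$.*

*In that case $P$ can be chosen observationally productive, with at most one body atom per clause. If $L=M$, it can also be chosen occurs-check free.*

*Proof.* The conditions are necessary by Lemma 2.1 and Theorem 3.4.

For sufficiency, we first show that $R_k(L)\cap G=S_k\cap G$. Clearly $R_k(L)\subseteq S_k$. Conversely, let a twin-free atom have an opening $U$ of depth at least $k$. If $U$ is a singleton, it is simple. Otherwise the common subterm at $U$ contains a constant, say at position $z$. Then $\{uz\mid u\in U\}$ is a simple opening of depth at least $k$.

Now apply Proposition 4.7 with $A=C$. By (c) and (d) we have $E\cap G\subseteq C$, so $C^q_P\cap G\subseteq C$. For the other inclusion, let $t\in C$. If $t$ is flexible, then $t\in A\setminus\bigcup_kS_k$. Otherwise $t\in R_k(L)$ for some $k\ge1$, and (d) gives $t\in F_k\cap S_k$. In both cases $t\in C^q_P$. ∎

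Taking $A$ and all $F_k$ empty in Proposition 4.7 shows that the lower bound (c) is attained. Hence *an infinite twin-free atom is computed by all programs with a given limit model exactly when it is rigid in that model*.

**Example 5.2.** Condition (d) is a real restriction. Take $L=M=K$ from Example 3.2. The set of infinite words $y$ for which $p(\mathtt 0,y)$ is computed can be any $\Sigma^0_2$ set, and must be one. Among the twin-free atoms whose first argument is infinite, any $\Sigma^1_1$ subset of $K$ is possible.

### 5.2 Words

For words, the theorem becomes topological and applies to Lloyd's set $C_P$, in which all finite queries are allowed. Write $\partial L$ for the boundary of $L$ in $B$.

**Corollary 5.3.** *Let $r=1$, let all symbols of $\Sigma$ have arity at most one, and let $L\subseteq B$ be $\Pi^0_1$. The sets $C_P\cap B$, for programs $P$ with $L_P=L$, are exactly the $\Sigma^1_1$ sets $C$ of infinite atoms such that*
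$$\partial L\subseteq C\subseteq L.$$
*The same sets arise from occurs-check free programs with $M^\omega_P=L$.*

*Proof.* All atoms are twin-free, and all openings are singletons. An infinite $t\in L$ has an opening of depth $d$ iff $[t{\restriction}d]\subseteq L$. So $t$ is rigid if it is on the boundary, and flexible otherwise. Finite atoms are isolated, so they are not on the boundary. Condition (c) therefore says $\partial L\subseteq C$, and (d) then holds with $F_k=L$.

It remains to check that $C_P\cap B=C^q_P$. A fair derivation from a finite instance $q'$ of $q$ lifts to one from $q$ with the same clause choices. Each original partial answer is the most general common instance of $q'$ and the lifted partial answer. For words, that is a variant of one of these two atoms. If the original answers converge to an infinite atom, they are eventually longer than $q'$, and so are variants of the lifted ones. ∎

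### 5.3 Preconditions for Completeness

Call two programs over $\Sigma$ *model-equivalent* if their least, limit and greatest models agree on $B$.

**Corollary 5.4.** *Suppose that $r=1$ or that $\Sigma$ has a symbol of arity at least two. For any program $P$, the following are equivalent:*

1. *every atom of $L_P$ is rigid;*
2. *every program model-equivalent to $P$ is ground-productive;*
3. *every program model-equivalent to $P$ computes from $q$ all infinite atoms of $L_P$.*

*If $\Sigma$ has a constant not occurring in $P$, they are also equivalent to ground-productivity of $P$ itself.*

*Proof.* Theorem 3.6 gives (1)⇒(2) and the last claim. Lemma 2.1 gives (2)⇒(3).

Suppose (1) fails, and let $U$ be an opening of $t\in L_P$. We find an infinite atom with a simple opening. If some symbol has arity at least two, take an infinite term $x$ with a constant at some position $z$. Then $t[U\gets x]$ has the simple opening $\{uz\mid u\in U\}$. Otherwise $r=1$ and $U$ is a singleton. It is then a simple opening of $t[U\gets x]$ for any infinite $x$.

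Apply Proposition 4.7 to the models of $P$, with $A$ and all $F_k$ empty. The resulting program is model-equivalent to $P$ and computes only atoms of $S_0$. It omits $t[U\gets x]$, so (3) fails. ∎

Under these assumptions, productivity is the weakest guarantee of completeness that can be read from the models. A particular program may still be complete without it, as $P_2$ is. Recognising all such programs is much harder than recognising productivity. By König's lemma, ground-productivity is $\Pi^0_2$: it says that for each $d$ there is a level of $\mathcal T_P$ on which all labels have $v\ge d$.

**Corollary 5.5.** *Let $\Sigma=\{\mathtt 0,\mathtt a,\mathtt b\}$ and $r=1$. The set of programs that compute at infinity every infinite atom of $M^\omega_P$ is $\Pi^1_2$-complete. Hardness holds for observationally productive, occurs-check free programs that are all model-equivalent to $\mathtt{p(X)\gets p(X)}$.*

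*Proof.* The property says that every $t$ is finite, lies outside $M^\omega_P$, or lies in $C^q_P$. This is $\Pi^1_2$ by Lemma 2.1 and Theorem 3.4.

Every $\Pi^1_2$ set of numbers has the form $\{e\mid A_e=\{\mathtt a,\mathtt b\}^\omega\}$, for uniformly $\Sigma^1_1$ sets $A_e\subseteq\{\mathtt a,\mathtt b\}^\omega$. Apply Proposition 4.7 with $I=\emptyset$, $L=M=B$, all $F_k$ empty, and $A=\{p(x)\mid x\in A_e\}$. No infinite atom lies in any $S_k$, so the resulting program computes exactly $A$. It is obtained effectively from $e$, and it is complete iff $A_e=\{\mathtt a,\mathtt b\}^\omega$. ∎

### 5.4 Why Twins Are Excluded

The laws of Theorem 3.4 hold for all atoms. For atoms with twins they are not the only laws.

**Example 5.6.** Let $\Sigma=\{\mathtt 0,\mathtt s\}$, and identify ground terms with $0,1,\dots,\omega$. The program

0. $\mathtt{p(X,X)\gets}$
1. $\mathtt{p(X,Y)\gets inf(X),even(Y)}$
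2. $\mathtt{inf(s(X))\gets inf(X)}$
3. $\mathtt{even(0)\gets}$
4. $\mathtt{even(s(s(X)))\gets even(X)}$

has limit model $L=\{p(x,x)\mid x\le\omega\}\cup\{p(\omega,2n)\mid n<\omega\}$. The atom $p(\omega,\omega)$ is flexible. Nevertheless, every program $Q$ with $L_Q=L$ computes it.

To see this, consider the nodes of $\mathcal T_Q$ whose labels have $p(\omega,2n)$ as an instance for infinitely many $n$. They form a subtree that meets every level, so it has an infinite branch. Each label on this branch has the form $p(\mathtt s^i(X),\mathtt s^j(Y))$, with $X$ and $Y$ distinct.

If $i$ stayed bounded, the outcome would contain $p(m,\omega)$ for some finite $m$. If $j$ stayed bounded, it would contain $p(\omega,m)$ for some odd $m$. Neither atom is in $L$. So the branch converges to $p(\omega,\omega)$.

## 6. Conclusions, Related Work, and Future Work

For a fixed query and twin-free answers, Theorem 5.1 lists everything that the three models imply about computations at infinity. Rigid atoms must be computed. On the other non-flexible atoms, the computed set is subject to a $\Sigma^0_2$ condition. On flexible atoms it is an arbitrary $\Sigma^1_1$ set. The counterexamples to completeness in [KJS15] fit this picture: those involving idle loops and unconstrained variables concern non-rigid atoms, while the occurs check accounts for $M^\omega_P\setminus L_P$.

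Soundness, and the description of fair derivations by closed sets of instances, go back to van Emden and Nait Abdallah [vEN85] and Lloyd [Llo87]. Jaffar and Stuckey [JS86] treated resolution over infinite trees. Levi and Palamidessi [LP88] compared the proposed fixed point semantics and found none equivalent to the operational one. Hein [Hei92] approached completeness by extending the program, and Jaume [Jau00] by restricting to derivations that build no infinite term.

The closest precursor of Theorem 3.4(1) is Golson's fixed point characterisation of the minimal, or most general, infinite objects that a program constructs [Gol88]. Our lower bound expresses a similar idea in terms of the ground model. The contribution here is the $\Sigma^0_2$ law and, chiefly, the converse for every model.

Work on structural resolution gives operational methods for establishing productivity [KJS16, FK17, KL17]. Theorem 3.6 complements these with a declarative criterion. Its use of a spare constant is familiar from the inductive theory [Mah88]. The extra decreasing argument in Lemma 4.1 resembles the realizability transformation of [FK17].

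Sets of limits of finitely branching trees appear as the finitely generable sets of Plotkin [Plo76]. The coding of a $\Sigma^1_1$ witness by a recurring event is standard for $\omega$-Turing machines, whose universality problem is $\Pi^1_2$-complete [CC89]. Our task additionally requires control over the runs in which the event stops recurring, since they also contribute to the model. Lemma 4.6 provides that control.

Two cases remain open. One is an exact description for atoms with twins, where Example 5.6 shows that nearby atoms can force an answer. The other is the union $C_P$ over all queries, which we have characterised only for unary predicates on words.
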